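# Cooperative Nonstochastic Linear Bandits with Different Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonstochastic linear bandits in which $n$ cooperating agents have different finite action sets in $\mathbb R^m$. Losses are chosen obliviously, and observations carry independent noise.

Suppose first that the agents face common loss vectors from a symmetric convex set, and that each round's observations reach all agents together after an unknown delay. For every such instance, we determine which vectors of individual regret guarantees are achievable, up to a factor $O(\sqrt{\log M\log T})$. Here $M$ is the sum of the sizes of the action sets and $T$ is the horizon. Up to this factor, any division of regret that is possible for stochastic losses remains possible for adversarial losses, at an additive cost of $\sqrt{(d+1)T}$ per agent, where $d$ is a known bound on the average delay.

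Suppose next that each agent has its own losses and observes them at its own and its neighbors' actions in a graph $G$. For action sets of polynomial size and $T\ge m$, the minimax root-mean-square regret is $\tilde\Theta(\sqrt{(1+\beta_m(G)/n)T})$ on every graph, where $\beta_m$ is a matrix version of the independence number. Linear index codes show that $\beta_m(G)/m$ can be as large as $n^{1-\epsilon}$ on graphs of constant independence number.

## 1 Introduction

In a linear bandit problem, the loss of one action carries information about other actions. Agents can therefore help each other even if they have no action in common. In routing, for example, users travel between different endpoints, but each measured travel time says something about the same edge delays.

Ito et al. [15] studied delay and cooperation in nonstochastic linear bandits with a single action set. They obtained regret $\tilde O(\sqrt{m(m+d)T})$ under delay $d$, and $\tilde O(\sqrt{m(1+m/\deg v)T})$ for an agent $v$ in a network, up to lower-order terms. Their lower bounds match on the hypercube, with a complete graph in the cooperative case. In their cooperative algorithm, agents copy the distribution of a nearby center.

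Agents with different action sets cannot copy each other. An action that informs one agent may also be costly for the only agent who can play it. This raises two questions. Which combinations of individual guarantees can a given group achieve? And which property of a network determines how much its members can help each other? Table 1 summarizes our answers.

**Table 1: Regret of cooperating agents. Our results assume finite action sets and independent observation noise.**

| | One action set | Different action sets |
|---|---|---|
| Shared, delayed feedback | $\tilde\Theta(\sqrt{m(m+d)T})$ for one agent on the worst set [15] | All achievable regret vectors of every instance, up to $O(\sqrt{\log M\log T})$ **[Theorems 1, 2]** |
| Feedback from neighbors | $\tilde O(\sqrt{(1+m\alpha(G)/n)T})$ on average, for $m$ arms [9] | $\tilde\Theta(\sqrt{(1+\beta_m(G)/n)T})$ in root mean square, for agent-specific losses, polynomial-size sets and $T\ge m$ **[Theorems 3, 4]** |

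### Our contribution

Let agent $v\in V$ have a finite action set $\mathcal A_v\subseteq\mathbb R^m$, and put $n=|V|$ and $M=\sum_v|\mathcal A_v|$. In our first setting (Section 3.1), the common loss vectors lie in a symmetric convex set $\mathcal L$. All noisy observations are shared, with average delay at most $d$. The loss range of agent $v$ is
$$s_v=\max\{\ell^\top(x-x'):\ell\in\mathcal L,\ x,x'\in\mathcal A_v\}\le2 .$$

A *design* $p=(p_v)_v$ consists of one distribution on each action set. Write
$$\mu(p_v)=\mathbf E_{a\sim p_v}[a],\qquad S(p_v)=\mathbf E_{a\sim p_v}[aa^\top],\qquad J(p)=\sum_vS(p_v).$$
Given regret budgets $\rho\in(0,\infty)^V$, the nearly optimal points of agent $v$ form the *cap*
$$\mathcal K_v(\ell)=\Big\{x\in\operatorname{conv}\mathcal A_v:\ \ell^\top x\le\min_{a\in\mathcal A_v}\ell^\top a+\rho_v/T\Big\}.$$
We call $\rho$ *admissible* if it meets two conditions.

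- **(A1)** $\rho_v\ge s_v\sqrt{(d+1)T}$ for every $v$.
- **(A2)** For every $\ell\in\mathcal L$ there is a design $p$ such that, for every $v$, we have $\mu(p_v)\in\mathcal K_v(\ell)$ and
$$h^\top(x-x')\le\rho_v/T\quad\text{for all }x,x'\in\mathcal K_v(\ell)\text{ and all }h\in\mathcal L\text{ with }T\,h^\top J(p)h\le1 .$$

Condition (A2) concerns one known loss vector at a time. It asks for an experiment that every agent can afford and that measures every agent's cap accurately.

**Theorem 1.** *In the setting of Section 3.1, let $\rho$ be admissible. In every environment, Algorithm 1 guarantees*
$$\mathbf E[R_T(v)]\le C\rho_v\sqrt{\log M\log T}\qquad\text{for all }v\in V,$$
*where $C$ is an absolute constant.*

**Theorem 2.** *In the same setting, suppose that some algorithm guarantees $\mathbf E[R_T(v)]\le\rho_v$ for all agents and all environments. Then $24\rho$ is admissible. For (A2), the guarantee is needed only in stochastic environments without delay.*

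These theorems give a transfer principle. Suppose that $\rho$ is achievable in stochastic environments without delay. Then so is the larger vector $(\rho_v+s_v\sqrt{(d+1)T})_v$, and 24 times that vector is admissible. Against an adversary with delays, each agent can therefore obtain
$$O\big(\sqrt{\log M\log T}\big)\cdot\big(\rho_v+s_v\sqrt{(d+1)T}\big).$$
The lower bounds of [15] combine a stochastic bandit instance with a full-information instance. Up to the displayed factor, these are the only two obstacles, for every choice of action sets and every division of regret.

The factor involves the sum of the sizes of the action sets, although the number of joint actions is their product. For exponentially large sets, the factor is polynomial in the dimension.

In our second setting (Section 3.2), each agent has its own loss vectors and observes them, with noise, at the actions played in its closed neighborhood $N[v]$. For positive semidefinite $m\times m$ matrices $(S_v)_v$, define
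$$D_v=\sum_{u\in N[v]}S_u,\qquad \tau_v=\operatorname{tr}(S_vD_v^{+}),\qquad \beta_m(G)=\sup_{(S_v)}\sum_v\tau_v, \tag{1}$$
where $D_v^+$ is the pseudoinverse. We call $\tau_v$ the *leverage* of $v$ and $\beta_m(G)$ the *matrix independence number*.

**Theorem 3.** *In the setting of Section 3.2, Algorithm 2 guarantees*
$$\mathbf E[R_T(v)]\le C\sqrt{(1+\bar\tau_v)\,T\log(\mathrm e|\mathcal A_v|)}\qquad\text{for all }v\in V.$$
*Here $\bar\tau_v$ is the expected time average of the leverage of $v$ under the distributions played. In particular, $\sum_v\bar\tau_v\le\beta_m(G)$.*

On a complete graph the leverages sum to at most $m$. In each environment, all but $m$ agents then attain the full-information rate, whatever their action sets are.

Let $\mathcal R$ be the minimax root-mean-square regret over the worst action sets with at most $K$ elements each. Put $\Lambda=(\mathrm e\log(32m^2n^2))^2$.

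**Theorem 4.** *In the setting of Section 3.2, let $T\ge m$. For every graph and all matrices $(S_v)$ as in (1), there are action sets of size at most $4m$ and a distribution over environments with the following property. Under any algorithm, even one that sees every agent's observations, each agent with $\tau_v\ge4\Lambda$ has*
$$\mathbf E[R_T(v)]\ge\tfrac1{16}\sqrt{\tau_vT/\Lambda}.$$
*Consequently, for $K\ge4m$ and absolute constants $c,C>0$,*
$$c\sqrt{\Big(1+\frac{\beta_m(G)}{\Lambda n}\Big)T}\ \le\ \mathcal R\ \le\ C\sqrt{\Big(1+\frac{\beta_m(G)}{n}\Big)T\log K}. \tag{2}$$

The multi-armed bound of [9] suggests that $\beta_m(G)$ should be about $m\alpha(G)$, where $\alpha$ is the independence number. This is true for perfect graphs, but can fail by a factor close to $n$.

**Theorem 5.** *Let $\bar\chi(G)$ be the least number of cliques that cover $V$.*

1. *We have $m\alpha(G)\le\beta_m(G)\le m\bar\chi(G)$. Over diagonal matrices, the supremum in (1) is $m\alpha(G)$.*
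2. *Suppose that a real $n\times n$ matrix of rank $r$ has a nowhere-zero diagonal and vanishes at all adjacent pairs. Then some matrices $(S_v)$ have $\tau_v=\lfloor m/r\rfloor$ for every $v$.*
3. *For every $\epsilon>0$, there are arbitrarily large graphs with $\alpha(G)=O_\epsilon(1)$ to which part 2 applies with $r\le n^\epsilon$. There are also arbitrarily large graphs with $\alpha(G)=2$ and $r\le n^{0.92}$.*

Take the first family in part 3, with $m=n\le T$. If all actions are coordinate vectors, the root-mean-square regret is $\tilde O(\sqrt T)$. With $4m$ general vectors per agent, every agent can be forced to suffer $\tilde\Omega(\sqrt{m^{1-\epsilon}T})$. This is almost the regret of an agent with no neighbors.

## 2 Related Work

The closest work is [15], which builds on the multi-armed results of Cesa-Bianchi et al. [9] and Bar-On and Mansour [5]. Later work treats cooperation with feedback graphs [8] and distributed adversarial bandits [21]. Round-dependent delays in linear bandits are studied in [14] for adversarial losses and in [23] for stochastic losses.

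The division of exploration costs between groups has been studied for stochastic losses [3, 22]. Condition (A2) is a finite-horizon, multi-agent relative of the allocation problem of Lattimore and Szepesvári [18].

Algorithm 1 uses exploration by optimization [19], with an exponential potential for several simultaneous objectives [10]. Foster et al. [12] use exploration by optimization to relate adversarial and stochastic complexity for one learner. Applied to the team as a whole, their approach controls one objective and pays for the logarithm of the number of joint actions. A multi-agent version for learning equilibria appears in [11]. The main new step here is Lemma 4, which mixes the experiments for $\ell,\ell/2,\ell/4,\dots$ to serve all agents at once. Our estimator combines Catoni's influence function [7] with an optimistic variance bonus of the kind used in [26].

Evaluating a neighbor's action under one's own loss resembles cross-learning between contexts [4]. The scalar inequality behind Theorem 5(1) is standard for feedback graphs [1]. The matrices in Theorem 5(2) are real linear index codes [6], which also describe interference alignment [16]. The graphs in Theorem 5(3) come from Alon and Szegedy [2] and Haviv [13].

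## 3 Problem Settings

### 3.1 Shared and delayed feedback

The agents know all action sets, the horizon $T\ge2$, an integer $0\le d<T$, and a compact convex set $\mathcal L=-\mathcal L$. We assume $M\ge2$, and $|\ell^\top a|\le1$ for all $\ell\in\mathcal L$ and all actions $a$.

An *environment* fixes the following in advance:

- loss vectors $\ell_1,\dots,\ell_T\in\mathcal L$;
- integer delays $d_t\ge0$ with $\sum_td_t\le dT$;
- for each $(t,v,a)$, a distribution on $[-1,1]$ with mean $\ell_t^\top a$.

In round $t$, agent $v$ plays $a_t(v)\in\mathcal A_v$. An observation $y_t(v)$ is drawn independently from the corresponding distribution. At the end of round $t+d_t$, every agent receives $t$ and all pairs $(a_t(u),y_t(u))$. The regret of $v$ is
$$R_T(v)=\sum_t\ell_t^\top a_t(v)-\min_{x\in\mathcal A_v}\sum_t\ell_t^\top x .$$
The *stochastic environment* $\ell$ has $\ell_t=\ell$, $d_t=0$ and observations in $\{-1,1\}$.

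### 3.2 Feedback from neighbors

The agents are the vertices of an undirected graph $G$. Agent $v$ has its own oblivious sequence $\ell_t(v)$, which defines its regret. We assume $|\ell_t(v)^\top a|\le1$ for all $a\in\mathcal A_u$ and $u\in N[v]$.

After round $t$, agent $v$ receives three items for each $u\in N[v]$: the action $a_t(u)$, the second moment matrix of the distribution it was drawn from, and an observation $y_t(v,u)\in[-1,1]$ with mean $\ell_t(v)^\top a_t(u)$. The observation laws are fixed in advance, and the draws are independent over $t$ and $u$. If the loss vectors coincide, $y_t(v,u)$ can simply be the loss that $u$ observed, as in [15].

We define
$$\mathcal R=\sup_{(\mathcal A_v):\,|\mathcal A_v|\le K}\ \inf_{\text{algorithm}}\ \sup_{\text{environment}}\Big(\frac1n\sum_v\big(\mathbf E[R_T(v)]\big)_+^2\Big)^{1/2}.$$

In both settings the upper bounds also cover noiseless observations. The lower bounds use the noise.

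## 4 Algorithms and Regret Upper Bounds

### 4.1 Preliminary

Forced exploration would spend an agent's budget even when others already supply the information. We instead treat an estimate optimistically whenever it is unreliable. All lemmas are proved in Appendix A.

**Lemma 1.** *Let $|r|\le\varepsilon\le1/2$. Let $X$ satisfy $|\mathbf EX-r|\le\nu$ and $\operatorname{Var}X\le\nu$. Put $\theta=\varepsilon^2+\nu$ and*
$$\phi=\begin{cases}(1+X+X^2/2)(1+4\theta)&\text{if }\theta\le1/4,\\ \mathrm e^{\varepsilon}&\text{otherwise.}\end{cases} \tag{3}$$
*Then $\phi>0$, $\mathbf E\log\phi\ge r$, and*
$$\mathbf E\phi\le \mathrm e^r(1+12\theta)\le1+r+21\theta. \tag{4}$$

We use these factors in a multiplicative update over a finite index set $I$. Suppose that each round $t$ has numbers $r_{t,i},\nu_{t,i}$ and estimates $X_{t,i}$, and define $\theta_{t,i},\phi_{t,i}$ as above.

Let $\sigma_t$ count the earlier rounds whose data are still pending at the start of round $t$. We *keep* round $t$ if $\varepsilon\sigma_t\le1/2$. The weights at the start of round $t$ are
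$$w_{t,i}=\prod_{\substack{s<t\text{ kept}\\ \text{and revealed}}}\phi_{s,i}\ \prod_{\substack{s<t\text{ kept}\\ \text{and pending}}}(1+12\theta_{s,i}),\qquad \bar w_t=\frac{w_t}{\|w_t\|_1}. \tag{5}$$

**Lemma 2.** *Fix an environment as in Section 3.1. Suppose that the design of round $t$ and the numbers $r_{t,i},\nu_{t,i}$ are determined by the data revealed before round $t$. Suppose that $X_{t,i}$ is computed from those data and the data of round $t$, and conditionally satisfies the hypotheses of Lemma 1. Then, for every $i\in I$,*
$$\mathbf E\sum_tr_{t,i}\le\log|I|+70\varepsilon^2(d+1)T+2\,\mathbf E\sum_t\Big(\Big|\sum_j\bar w_{t,j}r_{t,j}\Big|+35\sum_j\bar w_{t,j}\nu_{t,j}\Big).$$

Next we measure the cost of estimating $\ell^\top z$ from a design with matrix $J\succeq0$. Write $\|z\|_{\mathcal L}=\max_{\ell\in\mathcal L}\ell^\top z$ and
$$\Gamma(z,J)=\max_{h\in\mathcal L}\big\{h^\top z-\tfrac14h^\top Jh\big\}. \tag{6}$$
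This function is continuous, jointly convex in $(z,J)$, and nonincreasing in $J$.

**Lemma 3.** *(a) If $h$ attains the maximum in (6), then $g=h/2$ satisfies*
$$\|z-Jg\|_{\mathcal L}+g^\top Jg=\Gamma(z,J).$$
*(b) Suppose that $h^\top z\le b$ for all $h\in\mathcal L$ with $Th^\top Jh\le1$. Then $\Gamma(z,\lambda J)\le b+b^2T/\lambda$ for all $\lambda>0$.*

### 4.2 Algorithm for shared and delayed feedback

Let $I=\{(v,x):v\in V,\ x\in\mathcal A_v\}$, so that $|I|=M$. Set
$$L=1+\lceil\tfrac12\log_2T\rceil,\qquad\kappa=\sqrt{\frac{\log M}{630L}},\qquad\varepsilon=\frac{\kappa}{\sqrt{(d+1)T}} .$$
For $i=(v,x)$ and a probability vector $w$ on $I$, define
$$z_i(p)=\frac\kappa{\rho_v}\big(\mu(p_v)-x\big),\qquad F_w(p)=\Big\|\sum_iw_iz_i(p)\Big\|_{\mathcal L}+35\sum_iw_i\,\Gamma\big(z_i(p),J(p)\big).$$
The first term of $F_w$ bounds the weighted regret of one round. The second is the weighted cost of estimating it. Minimizing $F_w$ is a convex program in $M$ variables.

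**Algorithm 1** (input: budgets $\rho$). In each round $t$:

1. Compute $\bar w_t$ from (5) and a design $p_t$ that minimizes $F_{\bar w_t}$. All agents break ties in the same way.
2. Each agent $v$ independently plays $a_t(v)\sim p_{t,v}$.
3. Put $\nu_{t,i}=\Gamma(z_i(p_t),J(p_t))$, and let $g_{t,i}$ be the vector from Lemma 3(a).
4. When the data of round $t$ arrive, put $X_{t,i}=g_{t,i}^\top\sum_uy_t(u)a_t(u)$ and form $\phi_{t,i}$ by (3).

An agent's distribution need not be proportional to its own weights. The program can make an agent with unused budget explore for the others.

**Lemma 4.** *If $\rho$ is admissible, then every probability vector $w$ on $I$ satisfies*
$$\min_pF_w(p)\le\frac{71\kappa+280L\kappa^2}{T}.$$

The minimax theorem lets us treat $\ell$ as known in this lemma. The design that (A2) gives for $\ell$ is insufficient, because $w$ may put mass far outside the caps. The design for $2^{-j}\ell$ measures caps that are $2^j$ times deeper and costs up to $2^j$ times more. We play it with probability proportional to the mass of $w$ at that depth. The negative regret against those poor actions pays for it.

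**Proof of Theorem 1.** If $\varepsilon>1/2$, then (A1) gives $R_T(v)\le s_vT\le2\kappa\rho_v$, which suffices.

Otherwise, put $r_{t,i}=\ell_t^\top z_i(p_t)$. By (A1), $|r_{t,i}|\le\varepsilon$. Given the data revealed before round $t$, the estimate $X_{t,i}$ has mean $g_{t,i}^\top J(p_t)\ell_t$. Its terms are independent over agents and $|y_t(u)|\le1$, so its variance is at most $g_{t,i}^\top J(p_t)g_{t,i}$. By Lemma 3(a), both its bias and its variance are at most $\nu_{t,i}$.

Apply Lemma 2 to $i=(v,x)$, where $x$ is a best fixed action of $v$. Together with Lemma 4, this gives
$$\frac\kappa{\rho_v}\mathbf E[R_T(v)]\le\log M+70\kappa^2+2\,\mathbf E\sum_tF_{\bar w_t}(p_t)\le\log M+142\kappa+630L\kappa^2 .$$
Hence $\mathbf E[R_T(v)]\le\rho_v(142+51\sqrt{L\log M})$. ∎

**Example 1: one action set.** If all agents have the same set $\mathcal A$, then $\rho_v=2\sqrt{(d+1+m/n)T}$ is admissible. The Kiefer–Wolfowitz theorem [17] gives a distribution $q$ on the common cap with $(h^\top x)^2\le m\,h^\top S(q)h$ for all $h$ and all $x$ in the cap. Replacing each point by a mixture of actions preserves the mean and can only increase $S(q)$. This verifies (A2). For $n=1$ and $\log|\mathcal A|=\tilde O(m)$, Theorem 1 recovers the rate of [15].

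**Example 2: a trade-off.** Let $d=0$, $m\ge2$ and $\mathcal L=[-1,1]^m$. Agent 0 has actions $e_1,\dots,e_m$. Helper $i\in[m]$ has actions $\{0,e_i\}$ and budget $b\in[\sqrt T,T]$. The smallest admissible budget of agent 0 is
$$\Theta\big(\min\{\sqrt{mT},\,T/\sqrt b\}\big).$$

For sufficiency, helper $i$ plays $e_i$ with the largest probability $q_i\ge b/T$ that its cap allows. Then $|h_i|\le(Tq_i)^{-1/2}$ in (A2). This meets the helper's own condition and permits $\rho_0=2T/\sqrt b$. Agent 0 can also use the design of Example 1, which permits $\rho_0=2\sqrt{mT}$.

For necessity, take $\ell=(1,\dots,1)$. Some coordinate has $J_{ii}\le1/m+b/T$. Choosing $h=e_i/\sqrt{T/m+b}$ forces $\rho_0\ge T/\sqrt{T/m+b}$.

### 4.3 Algorithm for feedback from neighbors

In this algorithm each agent looks after its own regret. It needs no knowledge of the graph or of the other action sets. Put $k=\log(\mathrm e|\mathcal A_v|)$.

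**Algorithm 2** (agent $v$). Start with $\eta=1/4$ and unit weights on $\mathcal A_v$. In each round $t$:

1. Independently play an action from the distribution $p_{t,v}$ proportional to the weights.
2. On receiving the feedback, compute $D=\sum_{u\in N[v]}S(p_{t,u})$ and $\tau_{t,v}=\operatorname{tr}(S(p_{t,v})D^+)$.
3. For each $x\in\mathcal A_v$, put $z=\eta(\mu(p_{t,v})-x)$. Multiply the weight of $x$ by the factor (3), with
$$\varepsilon=2\eta,\qquad\nu=z^\top D^+z,\qquad X=z^\top D^+\sum_{u\in N[v]}y_t(v,u)a_t(u).$$
4. If the sum of $\eta^2(4+\tau_{s,v})$ since the last reset exceeds $k$, halve $\eta$ and reset all weights to 1.

Appendix B proves Theorem 3 with $\bar\tau_v=\frac1T\mathbf E\sum_t\tau_{t,v}$.

When the losses are common, agents can forward their neighbors' observations. The feedback graph becomes $G^2$ at the cost of one round of delay, which separate copies for odd and even rounds absorb. The closed neighborhoods of a maximal independent set cover $G^2$ by at most $\alpha(G)$ cliques. Theorems 3 and 5 then give root-mean-square regret $O(\sqrt{(1+m\alpha(G)/n)T\log K})$. Thus agent-specific losses are essential to the separation stated after Theorem 5.

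## 5 Lower Bounds

For Theorem 2, we take the average design of the given algorithm in a stochastic environment $\ell_0$. If this design measures some cap poorly, there are two opposite perturbations of $\ell_0$ that the team cannot distinguish. The owner of that cap has no action that is good for both. Condition (A1) comes from repeating random signs, as in [24]. The proof is in Appendix C.

For Theorem 4, we draw the actions of agent $v$ at random with second moment $S_v$. We then favor one action $x$ by a loss proportional to $-D_v^+x$. Whichever actions the neighbors choose, their combined observations give only about $\Lambda/\tau_v$ times the information of one play of $x$. The proof is in Appendix D.

Theorem 5 is proved in Appendix E.

## 6 Conclusion

With shared noisy feedback, finite action sets and a symmetric convex loss set, two static conditions determine the achievable individual guarantees up to $O(\sqrt{\log M\log T})$. With agent-specific losses and feedback from neighbors, the worst-case benefit of cooperation is determined by $\beta_m(G)$, up to logarithmic factors, for polynomial-size action sets and $T\ge m$.

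Several questions remain open. We have not characterized the achievable guarantees when observations reach different agents at very different times. We have no efficient test for (A2). Finally, index codes give lower bounds on $\beta_m(G)$, and we do not know whether they always determine its order.

## References

[1] N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour, and O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM Journal on Computing*, 2017.

[2] N. Alon and M. Szegedy. Large sets of nearly orthogonal vectors. *Graphs and Combinatorics*, 1999.

[3] J. Baek and V. Farias. Fair exploration via axiomatic bargaining. *NeurIPS*, 2021.

[4] S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni, and J. Schneider. Contextual bandits with cross-learning. *NeurIPS*, 2019.

[5] Y. Bar-On and Y. Mansour. Individual regret in cooperative nonstochastic multi-armed bandits. *NeurIPS*, 2019.

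[6] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol. Index coding with side information. *IEEE Transactions on Information Theory*, 2011.

[7] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP, Probabilités et Statistiques*, 2012.

[8] N. Cesa-Bianchi, T. Cesari, and R. Della Vecchia. Cooperative online learning with feedback graphs. arXiv:2106.04982.

[9] N. Cesa-Bianchi, C. Gentile, Y. Mansour, and A. Minora. Delay and cooperation in nonstochastic bandits. *COLT*, 2016.

[10] N. Cesa-Bianchi and G. Lugosi. Potential-based algorithms in on-line prediction and game theory. *Machine Learning*, 2003.

[11] D. J. Foster, D. P. Foster, N. Golowich, and A. Rakhlin. On the complexity of multi-agent decision making: from learning in games to partial monitoring. *COLT*, 2023.

[12] D. J. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.

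[13] I. Haviv. On minrank and forbidden subgraphs. *ACM Transactions on Computation Theory*, 2019.

[14] D. van der Hoeven, L. Zierahn, T. Lancewicki, A. Rosenberg, and N. Cesa-Bianchi. A unified analysis of nonstochastic delayed feedback for combinatorial semi-bandits, linear bandits, and MDPs. *COLT*, 2023.

[15] S. Ito, D. Hatano, H. Sumita, K. Takemura, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. Delay and cooperation in nonstochastic linear bandits. *NeurIPS*, 2020.

[16] S. A. Jafar. Topological interference management through index coding. *IEEE Transactions on Information Theory*, 2014.

[17] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

[18] T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

[19] T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.

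[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[21] H. Qiu, M. Zhang, and N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: a black-box approach. arXiv:2602.06404.

[22] M. Raghavan, A. Slivkins, J. Wortman Vaughan, and Z. S. Wu. The externalities of exploration and how data diversity helps exploitation. *COLT*, 2018.

[23] O. Schlisselberg, M. Zhang, and Y. Mansour. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656.

[24] M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.

[25] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.

[26] J. Zimmert and T. Lattimore. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. *COLT*, 2022.

## A Proofs of Lemmas

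### A.1 Proof of Lemma 1

The second inequality in (4) follows from $\mathrm e^r\le1+r+r^2$, $r^2\le\theta$ and $12\mathrm e^{1/2}<20$.

If $\theta>1/4$, then $\log\phi=\varepsilon\ge r$ and $\phi\le\mathrm e^{r+1}\le\mathrm e^r(1+12\theta)$.

Now let $\theta\le1/4$, and put $q(x)=1+x+x^2/2>0$. We have $\mathbf EX^2\le(\varepsilon+\nu)^2+\nu\le2\theta$. Since $\mathrm e^{\pm r}\ge1/2$,
$$\mathbf E\,q(\pm X)\le1\pm r+2\theta\le\mathrm e^{\pm r}(1+4\theta).$$
Thus $\mathbf E\phi\le\mathrm e^r(1+4\theta)^2\le\mathrm e^r(1+12\theta)$. Also, $q(x)q(-x)=1+x^4/4\ge1$, so Jensen's inequality gives
$$\mathbf E\log q(X)\ge-\log\mathbf E\,q(-X)\ge r-\log(1+4\theta).\qquad∎$$

### A.2 Proof of Lemma 2

Process the starts of rounds and the revelations of data one at a time, updating the weights $w_i$ as in (5). After round $T$, reveal all remaining data. Let $u_i$ be the sum of $r_{s,i}$ over the kept pending rounds, and define
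$$\Psi=\sum_iw_i\mathrm e^{u_i}.$$
Initially $\Psi=|I|$.

*A kept round $s$ is revealed.* In the $i$-th term, $\phi_{s,i}$ replaces $\mathrm e^{r_{s,i}}(1+12\theta_{s,i})$. No design has yet used the data of round $s$. Their law given everything revealed so far is therefore the same as their law at the start of round $s$. By (4) and Jensen's inequality, $\mathbf E\log\Psi$ does not increase.

*A kept round $t$ starts.* The $i$-th term is multiplied by $\mathrm e^{r_{t,i}}(1+12\theta_{t,i})\le1+r_{t,i}+21\theta_{t,i}$. Just before this step, $|u_i|\le\varepsilon\sigma_t\le1/2$. Consequently,
$$\mathrm e^{u_i}r_{t,i}\le r_{t,i}+2\varepsilon^2\sigma_t,\qquad21\mathrm e^{u_i}\le35,\qquad\|w_t\|_1\le2\Psi .$$
So $\log\Psi$ increases by at most
$$2\Big|\sum_j\bar w_{t,j}r_{t,j}\Big|+70\sum_j\bar w_{t,j}\nu_{t,j}+70\varepsilon^2+4\varepsilon^2\sigma_t .$$

At the end, $\log\Psi\ge\sum_{t\text{ kept}}\log\phi_{t,i}$. By Lemma 1, the expectation of this sum is at least $\mathbf E\sum_{t\text{ kept}}r_{t,i}$. A round that is not kept has $r_{t,i}\le\varepsilon\le2\varepsilon^2\sigma_t$. Adding these bounds and using $\sum_t\sigma_t\le\sum_td_t\le dT$ proves the lemma. ∎

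### A.3 Proof of Lemma 3

(a) The gradient of the objective in (6) at $h$ is $z-Jg$. By first-order optimality, $h$ maximizes the inner product with this gradient over $\mathcal L$. Hence
$$\|z-Jg\|_{\mathcal L}=h^\top z-2g^\top Jg=\Gamma(z,J)-g^\top Jg .$$

(b) For $h\in\mathcal L$, put $q=\sqrt{Th^\top Jh}$. Applying the hypothesis to $h/\max\{1,q\}\in\mathcal L$ gives $h^\top z\le b(1+q)$. Therefore
$$\Gamma(z,\lambda J)\le b+\max_{q\ge0}\Big(bq-\frac{\lambda q^2}{4T}\Big)=b+\frac{b^2T}\lambda.\qquad∎$$

### A.4 Proof of Lemma 4

We have $F_w(p)=\max_{\ell\in\mathcal L}f(p,\ell)$, where
$$f(p,\ell)=\sum_iw_i\,\ell^\top z_i(p)+35\sum_iw_i\,\Gamma(z_i(p),J(p)).$$
This function is continuous, convex in $p$ and affine in $\ell$. Both domains are compact and convex. By the minimax theorem, it suffices to bound $\min_pf(p,\ell)$ for each fixed $\ell$.

*The design.* Let $x_v^*$ minimize $\ell^\top x$ over $\mathcal A_v$, and define the affine function
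$$\delta_v(x)=\frac T{\rho_v}\,\ell^\top(x-x_v^*).$$
By (A1), $0\le\delta_v\le\sqrt T\le2^{L-1}$ on $\operatorname{conv}\mathcal A_v$. A point $x$ of this hull lies in $\mathcal K_v(2^{-j}\ell)$ exactly when $\delta_v(x)\le2^j$.

Partition $I$ into
$$I_0=\{(v,x):\delta_v(x)\le1\},\qquad I_j=\{(v,x):2^{j-1}<\delta_v(x)\le2^j\}\quad(1\le j<L).$$
Let $W_j$ be the $w$-mass of $I_j$, and let $p^j$ be the design that (A2) provides for $2^{-j}\ell$. Put
$$\lambda_j=W_j/2\quad(j\ge1),\qquad\lambda_0=1-\sum_{j\ge1}\lambda_j,\qquad p=\sum_j\lambda_jp^j .$$
Then $\lambda_j\ge W_j/2$ for every $j$, including $j=0$.

*The linear term.* Every agent has $\delta_v(\mu(p_v))\le\sum_j\lambda_j2^j\le1+\sum_{j\ge1}W_j2^{j-1}$. On the other hand, $\sum_{(v,x)}w_{v,x}\delta_v(x)\ge\sum_{j\ge1}W_j2^{j-1}$. Therefore
$$\sum_iw_i\,\ell^\top z_i(p)=\frac\kappa T\sum_{(v,x)}w_{v,x}\big(\delta_v(\mu(p_v))-\delta_v(x)\big)\le\frac\kappa T. \tag{7}$$

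*The estimation term.* For $x,x'\in\mathcal K_v(2^{-j}\ell)$ and $\lambda>0$, condition (A2) and Lemma 3(b) give
$$\Gamma\Big(\frac{2\kappa}{\rho_v}(x-x'),\ \lambda J(p^j)\Big)\le\frac{2\kappa+4\kappa^2/\lambda}{T}. \tag{8}$$
Take $i=(v,x)\in I_j$ with $W_j>0$. The vector $z_i(p)$ is the average of
$$z'=\frac{2\kappa}{\rho_v}\big(\mu(p_v)-x_v^*\big)\qquad\text{and}\qquad z''=\frac{2\kappa}{\rho_v}(x_v^*-x).$$

For every $l$, both $\mu(p_v^l)$ and $x_v^*$ lie in $\mathcal K_v(2^{-l}\ell)$. Joint convexity of $\Gamma$ and (8) with $\lambda=1$ give $\Gamma(z',J(p))\le(2\kappa+4\kappa^2)/T$.

Both $x_v^*$ and $x$ lie in $\mathcal K_v(2^{-j}\ell)$, and $J(p)\succeq\lambda_jJ(p^j)$. So (8) gives $\Gamma(z'',J(p))\le(2\kappa+4\kappa^2/\lambda_j)/T$.

By convexity, the latter bound also holds for $\Gamma(z_i(p),J(p))$. Since $W_j/\lambda_j\le2$,
$$\sum_iw_i\,\Gamma(z_i(p),J(p))\le\frac{2\kappa+8L\kappa^2}{T}.$$
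Together with (7), this proves the lemma. ∎

## B Proof of Theorem 3

Fix $v$, and let $x^*$ be its best fixed action. Since $p_{t,v}$ has full support, each vector $z$ in step 3 lies in the range of $D$. Given the past, $X$ therefore has mean
$$r_{t,x}=\eta\,\ell_t(v)^\top(\mu(p_{t,v})-x).$$
Its variance is at most $z^\top D^+DD^+z=\nu$. Moreover, $|r_{t,x}|\le\varepsilon\le1/2$, and
$$\sum_xp_{t,v}(x)r_{t,x}=0,\qquad\sum_xp_{t,v}(x)\theta_{t,x}\le\eta^2(4+\tau_{t,v}).$$
By Lemma 1, the logarithm of the total weight grows in conditional expectation by at most $21\eta^2(4+\tau_{t,v})$. The logarithm of the weight of $x^*$ grows in conditional expectation by at least $r_{t,x^*}$.

Call the rounds between resets a *phase*. The value $\tau_{t,v}$ is determined by the history of all agents before round $t$. So is the event that round $t$ triggers a reset. We may therefore sum the two conditional bounds over the rounds of a phase that do not trigger its reset.

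Conditionally on the start of the phase, the expected regret against $x^*$ in those rounds is at most $(k+21k)/\eta$. The triggering round adds at most 2. Each phase thus costs at most $23k/\eta$.

Let $\eta_*$ be the rate in the last phase, and put $U=\sum_t(4+\tau_{t,v})$. Either $\eta_*=1/4$, or the preceding reset gives $4\eta_*^2U>k$. Summing over phases,
$$\mathbf E[R_T(v)]\le46k\,\mathbf E[1/\eta_*]\le184k+92\sqrt{kT(4+\bar\tau_v)} .$$
If $k\le T$, the first term is at most $184\sqrt{kT}$. If $k>T$, use $R_T(v)\le2T\le2\sqrt{kT}$. Finally, $\sum_v\tau_{t,v}\le\beta_m(G)$ holds in every round by (1). ∎

## C Proof of Theorem 2

We use the following consequence of $\mathrm{KL}\le\chi^2$. If two distributions on $\{-1,1\}$ have means $a$ and $b$, with $|b|\le1/2$, then the divergence of the first from the second is at most
$$\frac{(a-b)^2}{1-b^2}\le\frac43(a-b)^2. \tag{9}$$

**Condition (A2).** Fix $\ell\in\mathcal L$ and put $\ell_0=\ell/24$. The cap of $\ell$ for the budget $24\rho_v$ equals the cap of $\ell_0$ for the budget $\rho_v$. Call it $\mathcal K_v$.

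Run the algorithm in the stochastic environment $\ell_0$. Let $p_v(a)$ be the expected fraction of rounds in which $v$ plays $a$. The regret guarantee says that $\mu(p_v)\in\mathcal K_v$ for every $v$.

Take $h\in\mathcal L$ with $Th^\top J(p)h\le1$, and put $\ell_\pm=\ell_0\pm h/4\in\frac12\mathcal L$. Let $P_0,P_+,P_-$ be the laws of the whole transcript in the three stochastic environments. The chain rule and (9) give
$$\mathrm{KL}(P_0\,\|\,P_\pm)\le\frac43\cdot\frac1{16}\,Th^\top J(p)h\le\frac1{12}.$$
By Pinsker's inequality, $\mathrm{TV}(P_+,P_-)\le2/\sqrt{24}<1/2$.

Fix $v$ and $x,x'\in\mathcal K_v$. Let $\bar a$ be the average action of $v$ in a transcript, and let $R_\pm\ge0$ be its regrets when evaluated with $\ell_\pm$. For every transcript,
$$R_++R_-\ge T\ell_+^\top(\bar a-x')+T\ell_-^\top(\bar a-x)\ge\tfrac T4h^\top(x-x')-2\rho_v .$$
Integrate against $\min\{P_+,P_-\}$, whose mass is at least $1/2$. This gives
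$$2\rho_v\ge\mathbf E_+R_++\mathbf E_-R_-\ge\tfrac12\big(\tfrac T4h^\top(x-x')-2\rho_v\big).$$
Hence $h^\top(x-x')\le24\rho_v/T$, as required.

**Condition (A1).** Fix $v$, and choose $\ell\in\mathcal L$ whose range on $\mathcal A_v$ is $s_v$. Set every delay to $d$. Split time into blocks of $d+1$ rounds, with a possibly shorter last block. Put $\ell_t=\xi_t\ell$, where $\xi_t$ is a uniform sign, constant within blocks and independent across blocks.

The action $a_t(v)$ is independent of $\xi_t$, so its expected loss is zero. Khinchin's inequality [25] states that $\mathbf E|Z|\ge\sqrt{\mathbf EZ^2/2}$ for a weighted sum $Z$ of independent uniform signs. The squared block lengths sum to at least $(d+1)T/2$. Therefore
$$\rho_v\ge\mathbf E[R_T(v)]=\frac{s_v}2\,\mathbf E\Big|\sum_t\xi_t\Big|\ge\frac{s_v}4\sqrt{(d+1)T}.\qquad∎$$

## D Proof of Theorem 4

**Action sets.** Choose $B_v$ with $B_vB_v^\top=S_v$ such that $B_v^\top D_v^+B_v$ is diagonal. This is possible by multiplying $S_v^{1/2}$ on the right by an orthogonal matrix. Give agent $v$ the actions $x_{v,i}=B_v\xi_{v,i}$ for $i\in[4m]$, where the $\xi_{v,i}$ are independent and uniform on $\{-1,1\}^m$. Then
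$$x_{v,i}^\top D_v^+x_{v,i}=\tau_v .$$

For $u\in N[v]$, put $c_{vu}=\|B_v^\top D_v^+B_u\|_F^2=\operatorname{tr}(D_v^+S_vD_v^+S_u)$. These numbers satisfy $\sum_{u\in N[v]}c_{vu}=\tau_v$.

For $(u,j)\ne(v,i)$, the variable $Z=x_{v,i}^\top D_v^+x_{u,j}$ is a polynomial of degree two in independent signs, with $\mathbf EZ^2=c_{vu}$. Hypercontractivity [20, Chapter 9] gives $\|Z\|_q\le(q-1)\|Z\|_2$ for $q\ge2$. With $q=\log(32m^2n^2)$, Markov's inequality yields $\Pr[Z^2>\Lambda c_{vu}]\le\mathrm e^{-q}$.

There are at most $16m^2n^2$ such variables. We can therefore fix action sets for which
$$(x_{v,i}^\top D_v^+x_{u,j})^2\le\Lambda c_{vu}\qquad\text{whenever }u\in N[v]\text{ and }(u,j)\ne(v,i). \tag{10}$$

**Losses.** An agent with $\tau_v<4\Lambda$ receives zero loss vectors. For every other agent, put
$$h_{v,i}=D_v^+x_{v,i}/\tau_v,\qquad\epsilon_v=\tfrac14\sqrt{\tau_v/(\Lambda T)} .$$
Since $\tau_v\le m\le T$, we have $\epsilon_v\le1/4$. Also $h_{v,i}^\top x_{v,i}=1$. By (10), $|h_{v,i}^\top x_{u,j}|\le1/2$ for all other actions of agents in $N[v]$.

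Draw independent uniform indices $i_v\in[4m]$, and set $\ell_t(v)=-\epsilon_vh_{v,i_v}$ in every round. All observations are drawn independently from $\{-1,1\}$ with the prescribed means.

**Regret.** Fix an agent $v$ with $\tau_v\ge4\Lambda$, and condition on the indices of the other agents. Let $P_i$ be the law of the whole transcript when $i_v=i$. Let $P_0$ be its law when $v$ has zero loss vectors instead. Let $T_i$ count the plays of $x_{v,i}$ by $v$.

Only the laws of the observations $y_t(v,\cdot)$ differ between $P_0$ and $P_i$. By (9) and (10),
$$\mathrm{KL}(P_0\,\|\,P_i)\le\tfrac43\epsilon_v^2\big(\mathbf E_0T_i+T\Lambda/\tau_v\big).$$
Since $\sum_iT_i=T$ and $\tau_v\le m$, the average of these bounds over $i$ is at most $2\epsilon_v^2T\Lambda/\tau_v=1/8$. Pinsker's and Jensen's inequalities give
$$\frac1{4m}\sum_i\mathbf E_iT_i\le\frac T{4m}+\frac T4\le\frac T2 .$$
Each play of an action other than $x_{v,i_v}$ costs at least $\epsilon_v/2$. Thus
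$$\mathbf E[R_T(v)]\ge\epsilon_vT/4=\tfrac1{16}\sqrt{\tau_vT/\Lambda}.$$

**Proof of (2).** The upper bound follows from Theorem 3.

The root mean square of positive parts is convex, so a lower bound for a random environment also holds for some fixed environment. Taking the supremum over $(S_v)$ gives
$$\mathcal R^2\ge\frac{T}{256\Lambda n}\big(\beta_m(G)-4\Lambda n\big).$$
With $\mathcal A_v=\{\pm e_1\}$ and independent uniform losses $\pm e_1$, Khinchin's inequality gives $\mathcal R^2\ge T/2$. Averaging these two inequalities proves the lower bound. ∎

## E Proof of Theorem 5

For $D\succeq0$ and $x$ in the range of $D$,
$$x^\top D^+x=\max_g\{2g^\top x-g^\top Dg\}. \tag{11}$$
In particular, this quantity cannot increase when $D$ increases.

**Part 1.** Put $S_v=I$ on a maximum independent set and $S_v=0$ elsewhere. The leverages then sum to $m\alpha(G)$.

For a clique $Q$, let $D_Q=\sum_{u\in Q}S_u$. Then $D_v\succeq D_Q$ for every $v\in Q$, so (11) gives
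$$\sum_{v\in Q}\tau_v\le\operatorname{tr}(D_QD_Q^+)\le m .$$
Summing over a clique cover proves the upper bound.

For diagonal matrices, it suffices to treat one coordinate. Give each vertex with $S_v>0$ an independent exponential clock of rate $S_v$. Select a vertex if its clock rings first in its closed neighborhood. The selected set is independent, and it contains $v$ with probability $\tau_v$. Hence $\sum_v\tau_v\le\alpha(G)$.

**Part 2.** Rescale the rows so that the diagonal entries equal 1. Factor the $(v,u)$ entry as $f_v^\top b_u$, with $f_v,b_u\in\mathbb R^r$.

Apply (11) to $x=b_v$ and $D=\sum_{u\in N[v]}b_ub_u^\top$. The choice $g=f_v$ gives $b_v^\top D^+b_v\ge1$. The inequality $D\succeq b_vb_v^\top$ gives the reverse bound. Now take $S_u=b_ub_u^\top\otimes I_{\lfloor m/r\rfloor}$, padded with zeros to size $m\times m$. Every leverage equals $\lfloor m/r\rfloor$.

**Part 3.** Alon and Szegedy [2] prove that there is an absolute constant $\delta>0$ with the following property. For all positive integers $a$ and $r$, some set of at least
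$$r^{\delta\log_2(a+2)/\log_2\log_2(a+2)}$$
nonzero vectors in $\mathbb R^r$ has an orthogonal pair among any $a+1$ of its members.

Choose $a$ so that the exponent exceeds $1/\epsilon$, and join two vectors when they are orthogonal. The resulting graph has $\alpha(G)\le a$. Its Gram matrix meets the conditions of part 2 and has rank at most $r\le n^\epsilon$.

For the second family we use the generalized Kneser construction of [13]. The vertices are the $3b$-element subsets of $[6b]$. Two distinct sets are adjacent when they share at least $b$ elements. Three pairwise nonadjacent sets would have a union of more than $6b$ elements, and complementary sets are nonadjacent. Hence $\alpha(G)=2$.

The matrix with entries
$$P_{X,Y}=\prod_{j=b}^{3b-1}\big(|X\cap Y|-j\big)$$
is nonzero on the diagonal and vanishes at adjacent pairs. Each row is a polynomial of degree at most $2b$ in the indicator vector of $Y$. The rank is therefore at most
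$$\sum_{j\le2b}\binom{6b}j\le2^{6bH(1/3)},$$
where the binary entropy satisfies $H(1/3)<0.919$. Since $n\ge2^{6b}/(6b+1)$, the rank is at most $n^{0.92}$ for large $b$. ∎
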